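\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,graphicx,enumitem,natbib,algorithm,algorithmic}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\newtheorem{rmk}{Remark}
\setlist[enumerate]{label=\textup{(\roman*)}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\tA}{\mathcal A}
\newcommand{\tB}{\mathcal B}
\newcommand{\tC}{\mathcal C}
\newcommand{\tD}{\mathcal D}
\newcommand{\tG}{\mathcal G}
\newcommand{\tH}{\mathcal H}
\newcommand{\tL}{\mathcal L}
\newcommand{\tP}{\mathcal P}
\newcommand{\tY}{\mathcal Y}
\newcommand{\tZ}{\mathcal Z}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Ordinal tensor likelihoods have spurious maxima at every rank}
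\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Low-rank tensors are fitted to ordinal data by maximizing a non-convex likelihood. Lee and Wang (2020) proved that the global maximizer is rate-optimal and left the landscape of this likelihood open. At the population level there are no spurious maxima for continuous tensors, or for ordinal matrices fitted with enough rank. We show that ordinal tensors behave differently. Suppose that the signal contains a component with symmetric, continuously distributed factors. Then, outside one symmetric configuration of the cut-off points, the likelihood has a local maximum that misses this component entirely. This holds at every signal strength, number of levels and fitted rank, and the surrounding barrier is proportional to the sample size. For rank-$r$ signals with random sign factors there are at least $2^{(1-o(1))r^2}$ such maxima, whatever the cut-off points. We prove that random and spectral initializations can leave the alternating algorithm stuck; in one case exponentially many restarts all fail. Finally, for any bounded, well-conditioned and fully observed signal, a bounded number of random rank increments yields linear convergence to the global maximizer.
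\end{abstract}

\section{Introduction}
Ratings, connection strengths and rounded measurements are often stored in multiway arrays whose entries take a few ordered values. \citet{lee} describe such data by a cumulative link model \citep{mcc} with a low-rank signal tensor. For a fully observed tensor of order $K$ and dimension $d$, they show that the rank-constrained maximum likelihood estimator has mean squared error of order $d^{-(K-1)}$, and that this rate is optimal. Similar likelihoods are used for binary and count tensors \citep{wangli,hong}.

The estimator solves a non-convex problem and is computed by alternating optimization from a random start. Its error bound extends to any feasible point whose likelihood is at least that of the truth. Lee and Wang observed in simulations that the algorithm reaches such points, and they listed the optimization landscape as an open problem.

There were two reasons to expect a benign answer. First, the least squares Tucker decomposition of an exactly low-rank tensor has no spurious local optima \citep{frandsen}; see \citet{furman} for tree tensor networks. Second, a smooth and strongly concave objective over low-rank matrices, with a low-rank unconstrained maximizer, has none if it is well conditioned or if the fitted rank is large enough \citep{zhu,ha,zhang}. Higher order and a nonlinear link are thus each manageable alone. We show that their combination is not.

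\begin{table}[ht]
\resizebox{\textwidth}{!}{
\begin{tabular}{l|ccc}
&Continuous tensors&Ordinal matrices&Ordinal tensors\\
&\citep{frandsen}&\citep{ha,zhang}&(this paper)\\
\hline
Benign at the true rank for weak signals&yes&yes&no\\
\hline
Benign at a large enough fitted rank&yes&yes&no\\
\hline
Spurious maxima, weak rank-$r$ signal&$0$&$0$&can exceed $2^{(1-o(1))r^2}$
\end{tabular}}
\caption{Population landscapes. The matrix column refers to the strongly concave extension of the likelihood defined in Section~\ref{sec:p2}.}\label{tab}
\end{table}

{\bf Our contributions.} We answer the landscape question in the negative (Table~\ref{tab}). Theorem~\ref{thm:trap} gives spurious maxima for ordinary random signals at every fitted rank. They appear once the sample size is much larger than $d$, and they persist with unlimited data. Theorem~\ref{thm:many} shows that their number can be super-exponential in the rank. Theorem~\ref{thm:fail} shows that the alternating algorithm can fail from each of three common initializations. Theorem~\ref{thm:fix} gives a repair that computes the global maximizer.

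These maxima differ from those already known for tensors. The spiked tensor model has exponentially many local maxima created by noise \citep{benarous}, but their depth vanishes with the noise. Local optima also occur when a tensor is approximated at less than its rank \citep{ishteva}. Ours occur in a correctly specified model with as much spare rank as one likes.

The proofs combine three older observations. A nonlinear response curve creates artificial factors, known in psychometrics as difficulty factors \citep{mcdonald}. Every component of an orthogonally decomposable tensor, however weak, is a local optimum of the rank-one problem \citep{anandkumar}. Optimizers within a symmetry class are critical points \citep{palais}. The main new step shows that the artificial factors fill any rank budget in at least two modes, and that two full modes are enough to shut out a true component.

On the algorithmic side, \citet{han} and \citet{cai} prove convergence for generalized tensor models from a good start. The latter obtain such a start for binary tensors from a convex program on an unfolding. Our repair instead combines greedy rank growth \citep{shalev} with random probing \citep{halko}. Its last phase is a local analysis of a standard kind \citep[cf.][]{uschmajew}.

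\section{Preliminaries}
Tensors are indexed by $\omega=(i_1,\ldots,i_K)\in[d]^K$, and $K\geq3$ throughout. Inner products are averages, $\langle\tG,\Theta\rangle=d^{-K}\sum_\omega g_\omega\theta_\omega$, so that $\|\Theta-\Theta'\|^2$ is a mean squared error. The same convention applies to slices, to vectors in $\R^d$ and to gradients. We write $|\cdot|$ for the Euclidean norm in a fixed dimension, and $\Pi_V$ for the orthogonal projection onto $V$. Projections are compared in operator norm. Scalar functions act entrywise.

Let $\Theta_{(k)}$ be the mode-$k$ unfolding, and let $\sigma^{(k)}_j(\Theta)$ be the $j$th singular value of $d^{-K/2}\Theta_{(k)}$. We write $\rank(\Theta)\leq R$ if every unfolding has rank at most $R$. Equivalently,
\begin{equation}\label{eq:tucker}
\theta_\omega=\tC(x_{1,i_1},\ldots,x_{K,i_K}),
\end{equation}
where the core $\tC$ is a multilinear form and $x_{k,i}\in\R^R$ are the rows of factor matrices $X_k$. The spectral norm $\|\tG\|_\sigma$ is the maximum of $\langle\tG,x_1\otimes\cdots\otimes x_K\rangle$ over unit vectors. Expansion in orthonormal factors gives
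\begin{equation}\label{eq:dual}
|\langle\tG,\Delta\rangle|\leq q^{K/2}\|\tG\|_\sigma\|\Delta\|\qquad\text{if }\rank(\Delta)\leq q.
\end{equation}
Limits are taken as $d\to\infty$. Positive constants $c,C$ do not depend on $d$ or on the sample size. ``With high probability'' means with probability tending to one.

\section{Model formulation and motivation}
\subsection{Observation model}
Let $\Theta^*$ be the signal, let $L\geq2$, and let $-\infty=b_0<b_1<\cdots<b_L=\infty$ be the cut-off points. An observation at index $\omega$ equals $\ell\in[L]$ with probability $p_\ell(\theta^*_\omega)$, where
\[
p_\ell(\theta)=f(b_\ell-\theta)-f(b_{\ell-1}-\theta).
\]
\begin{assumption}\label{ass:link}
The link $f$ is a real-analytic distribution function. Its density is positive and even, and $(\log f')''<0$.
\end{assumption}
This assumption is in force throughout. It covers the logistic and probit links at every scale. We observe $n$ pairs $(\omega_t,y_t)$, independent given $\Theta^*$. Either each entry is observed once (denoising), or the indices are uniform on $[d]^K$ and $n/d\to\infty$ (completion).

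For fitted cut-off points $\beta$, put $\phi_\ell(t;\beta)=\log\{f(\beta_\ell-t)-f(\beta_{\ell-1}-t)\}$. The estimator of \citet{lee} with fitted rank $R$ maximizes
\[
\tL_n(\Theta,\beta)=\frac1n\sum_{t=1}^n\phi_{y_t}(\theta_{\omega_t};\beta)
\quad\text{over }\tP_R\times\tB,\qquad
\tP_R=\{\Theta:\rank(\Theta)\leq R,\ \|\Theta\|_\infty\leq\alpha\}.
\]
Here $\tB$ is a compact set of strictly increasing vectors containing $b$. Known cut-off points correspond to $\tB=\{b\}$. We often suppress $\beta$, and we write $\tL=\E(\tL_n\mid\Theta^*)$. By Lemma~\ref{lem:link}, there are constants with $0<\mu\leq-\phi_\ell''\leq M$ on $[-\alpha,\alpha]\times\tB$.

\subsection{Harmonic interpretation}
Consider first least squares with noiseless continuous data and $R\geq\rank(\Theta^*)$. At a local optimum, optimality of $X_k$ gives $\Theta_{(k)}=\Theta^*_{(k)}\Pi$ for some projection $\Pi$. The column spaces of $\Theta$ therefore lie in those of $\Theta^*$. The segment from $\Theta$ to $\Theta^*$ is then feasible, and so $\Theta=\Theta^*$.

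With ordinal data and known cut-off points, the gradient at the origin is
\begin{equation}\label{eq:s}
\nabla\tL(0)=s(\Theta^*),\qquad s(\theta)=\sum_\ell\phi'_\ell(0)p_\ell(\theta).
\end{equation}
The function $s$ is bounded and increasing, so it is not a polynomial. The gradient thus contains infinitely many entrywise powers of $\Theta^*$, which we call harmonics. A fit can spend all of its rank on them. Tilting its factors by an angle $\delta$ toward a missing component costs order $\delta^2$ and gains order $\delta^K$. The two effects are comparable for matrices. For $K\geq3$ the cost dominates.

\subsection{Problem 1: Landscape}
To set aside shallow maxima caused by sampling noise, we use the following notion.
\begin{defn}
A local maximizer of $\tL_n$ on $\tP_R\times\tB$ is a \emph{trap of depth $c$} if (a) its value is at most $\tL_n(\Theta^*,b)-c$, and (b) every continuous feasible path from it to a point of higher value visits a point whose value is lower than its own by at least $c$.
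\end{defn}
Since $\tL_n$ is an average, the barrier is $cn$ in total log-likelihood.

\medskip
(P1) Are there traps whose depth stays bounded away from zero? If so, can a weaker signal, more levels or a larger fitted rank remove them?

\subsection{Problem 2: Computation}\label{sec:p2}
For the algorithmic results the cut-off points are known. A \emph{sweep} of the alternating algorithm maximizes $\tL_n$ over $X_1,\ldots,X_K$ and $\tC$ in turn, subject to $\|\Theta\|_\infty\leq\alpha$.

We also use a \emph{soft} version. Continue each $\phi_\ell$ outside $[-\alpha,\alpha]$ by its second-order Taylor polynomial at the nearer endpoint. Call the resulting objective $F$, and drop the entrywise constraint. Then $F=\tL_n$ on $\tP_R$. In denoising, $F$ is $\mu$-strongly concave with $M$-Lipschitz gradient.

\medskip
(P2) Does the alternating algorithm find the global maximizer? If not, how can it be repaired?

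\section{Landscape of the rank-constrained likelihood}
\subsection{Traps at every fitted rank}
We consider signals made of an arbitrary random low-rank part and a part with symmetric factors.
\begin{assumption}\label{ass:signal}
The signal is $\Theta^*=\Theta_0+\Theta_1$, with entries
\[
\theta_{0,\omega}=\tA(a_{1,i_1},\ldots,a_{K,i_K}),\qquad
\theta_{1,\omega}=\tD(u_{1,i_1},\ldots,u_{K,i_K}),
\]
for fixed cores $\tA$ and $\tD\neq0$. All the vectors $a_{k,i}\in\R^{r_0}$ and $u_{k,i}\in\R^{r_1}$ are independent, with compactly supported laws that do not depend on $i$ or $d$. The law of $u_{k,i}$ has a density and is invariant under $u\mapsto-u$.
\end{assumption}
The case $\tA=0$ is allowed. We call the model \emph{palindromic} if $\theta_{0,\omega}$ is almost surely a constant and the set $\{b_1,\ldots,b_{L-1}\}$ is symmetric about that constant.

\begin{thm}[Traps at every rank]\label{thm:trap}
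Suppose that Assumption~\ref{ass:signal} holds and that the model is not palindromic. There is a constant $C_0$, depending only on the model and on $\tB$, with the following property. For every $R\geq1$ and $\alpha\geq C_0R$ there is $c>0$ such that, with high probability, $\tL_n$ has a trap $(\check\Theta,\check\beta)$ of depth $c$ satisfying
\[
\langle\check\Theta,\Theta_1\rangle=o_P(1),\qquad
\|\check\Theta-\Theta^*\|\geq\|\Theta_1\|-o_P(1).
\]
\end{thm}
The theorem covers denoising and completion, with known or fitted cut-off points. There is no condition on the size of $\Theta_1$, which may be the strongest part of the signal. For $R\geq r_0+r_1$ the truth is feasible. The depth may decrease as $R$ grows, but it stays positive.

\begin{example}[Tucker signals]
Let $\Theta^*$ have any nonzero core and factor rows uniform on a ball. Unless the cut-off points are symmetric about zero, every fitted rank has a trap that is asymptotically orthogonal to the whole signal. For binary data, this covers every nonzero threshold.
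\end{example}

\begin{example}[CP signals]\label{ex:cp}
Let $\Theta^*$ be a sum of $r\geq2$ rank-one terms with nonzero weights and independent factor entries uniform on $[-1,1]$. Any nonempty proper subset of the terms can serve as $\Theta_1$, and the remainder is not constant. Hence for all cut-off points and every fitted rank, some trap misses that subset.
\end{example}

The simulations of \citet{lee} use centered factors and the cut-off points $f^{-1}(\ell/L)$, which are symmetric about zero. This is the configuration in which the trap of Example~1 is absent.

\begin{rmk}[Stability]
The proof needs only that $\tL_n$ be uniformly within a small constant of an exactly symmetric likelihood. The trap therefore survives any sufficiently small entrywise perturbation of the signal. Perturbing Example~\ref{ex:cp} gives, for each $R$, an open set of dense cores that have traps even with symmetric cut-off points.
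\end{rmk}

\begin{rmk}[Other losses]
Except for property (a) of a trap, the proof uses only the facts about $\phi_\ell$ in Lemma~\ref{lem:link}(i). The same local maximum and barrier therefore arise for a misspecified link satisfying Assumption~\ref{ass:link}, and for least squares on the labels, $\phi_\ell(t)=-(t-\ell)^2$.
\end{rmk}

\subsection{Number of traps}
To count traps we use a tensor block model. Let $\epsilon_{k,i,j}$ be independent uniform signs, and let
\begin{equation}\label{eq:sign}
\theta^*_\omega=\sum_{j=1}^r\lambda_j\prod_{k=1}^K\epsilon_{k,i_k,j},\qquad\lambda\in\R^r.
\end{equation}

\begin{thm}[Many traps]\label{thm:many}
Consider the signal~\eqref{eq:sign} with arbitrary known cut-off points. Let $m$ be odd with $3\leq m\leq r$, and let $1\leq R\leq\binom rm$. For almost every $\lambda$ and every sufficiently large $\alpha$, there is $c>0$ such that, with high probability, $\tL_n$ has at least
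\[
\binom{\binom rm}{R}
\]
traps of depth $c$. They are at distance at least $c$ from each other, and each satisfies $\langle\check\Theta,\Theta^*\rangle=o_P(1)$. If $|\lambda|$ is small, any $\alpha\geq\sum_j|\lambda_j|$ suffices.
\end{thm}
Take $m$ close to $r/2$. At the true rank $R=r$ the count is $2^{r^2-O(r\log r)}$, and this holds for arbitrarily weak signals. For such signals $\alpha$ can be small, so that $\tL$ has condition number close to one. In that regime the matrix problem is benign.

\section{Alternating optimization}
Traps would matter less if the algorithm never came near them. The next theorem shows that it does.

\begin{thm}[Failure of common initializations]\label{thm:fail}\leavevmode
\begin{enumerate}
\item \textup{(Uncentered random start.)} Let Assumption~\ref{ass:signal} hold with $\tA=0$ and $r_1=R=1$. Suppose that the cut-off points are not symmetric about zero. Start from a nonzero core and from factors with i.i.d.\ bounded entries of nonzero mean, such as uniform on $[0,1]$. For every $\varepsilon>0$ there is $c>0$ such that, with high probability, all iterates of $e^{cd}$ independent runs satisfy $|\langle\Theta,\Theta^*\rangle|\leq\varepsilon$ from the first update on.

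\item \textup{(Gaussian start.)} Consider denoising in the setting of Theorem~\ref{thm:many}. Run the soft algorithm from a core and factors with i.i.d.\ $N(0,1)$ entries. Fix one of the traps constructed there, and fix $\varepsilon>0$. With probability bounded away from zero as $d\to\infty$, all iterates after the first sweep lie within $\varepsilon$ of that trap.

\item \textup{(Spectral start.)} Consider denoising for the signal~\eqref{eq:sign}, with cut-off points symmetric about zero, $r\geq4$ and $R=2^{r-2}\geq r$. Let $\tY$ be the data tensor. Start from the leading $R$ left singular vectors of each unfolding of $\tY-(L+1)/2$, with the best feasible core. For a nonempty open set of $\lambda$ with $\lambda_r\neq0$, and every sufficiently large $\alpha$, all iterates satisfy $\|\Theta-\Theta^*\|\geq|\lambda_r|-o_P(1)$.
\end{enumerate}
\end{thm}

Part (i) is a failure at the true rank in the simplest case. For noiseless least squares, one sweep from almost any start recovers a rank-one tensor exactly. Part (iii) includes the true rank, $R=r=4$, as well as exponentially overparameterized fits.

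A trap holds because its rank is fully occupied. This suggests supplying new rank during the run, after the current fit has accounted for its own harmonics. Algorithm~\ref{alg} does so.

\begin{algorithm}[ht]
\caption{Ordinal tensor decomposition with rank continuation}\label{alg}
\begin{algorithmic}
\STATE {\bfseries Input:} data tensor $\tY$, rank $r$, bound $\alpha$, number of increments $J$.
\STATE Set $\Theta\gets0$ and $U_1,\ldots,U_K\gets\{0\}$.
\FOR{$j=1,\ldots,J$}
\FOR{$k=1,\ldots,K$}
\STATE Contract $\nabla F(\Theta)$ with $x_1,\ldots,x_{k-1}$ in the first $k-1$ modes and, if $k<K$, with a fresh standard Gaussian array in the last $K-k$ modes.
\STATE Normalize the result to a unit vector $x_k$, and set $U_k\gets U_k+\operatorname{span}(x_k)$.
\ENDFOR
\STATE $\Theta\gets\argmax\{F(\Theta'):\Theta'\in U_1\otimes\cdots\otimes U_K\}$.
\ENDFOR
\STATE Truncate $\Theta$ to rank $r$ by the higher-order SVD.
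\STATE Run sweeps of the soft algorithm at rank $r$, giving $\Theta^{(1)},\Theta^{(2)},\ldots$
\end{algorithmic}
\end{algorithm}

\begin{thm}[Global convergence]\label{thm:fix}
Fix $r$ and $\alpha,\kappa,\delta>0$. Consider denoising for any signal with $\rank(\Theta^*)\leq r$, $\min_k\sigma_r^{(k)}(\Theta^*)\geq\kappa$ and $\|\Theta^*\|_\infty\leq\alpha-\kappa$. There are constants $J$, $C$ and $\rho<1$, independent of $d$ and $\Theta^*$, such that the following holds with probability at least $1-\delta-o(1)$. The likelihood $\tL_n$ has a unique global maximizer $\hat\Theta$ on $\tP_r$, and
\[
\|\Theta^{(t)}-\hat\Theta\|\leq C\rho^t\qquad\text{for all }t\geq1.
\]
\end{thm}
The limit $\hat\Theta$ is exactly the estimator of \citet{lee}, so $O(\log d)$ sweeps attain their optimal rate. The signal level $\alpha$ is arbitrary. Each probe takes $O(d^K)$ operations, and each maximization splits into strongly concave problems with a bounded number of variables. The theorem applies to the signals of Example~\ref{ex:cp} and Theorem~\ref{thm:many}.

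\section{Proofs}
\subsection{Proof of Theorem~\ref{thm:trap}}\label{sec:pair}
We first work with an exactly symmetric signal. Call rows $(a^\circ_{k,i},u^\circ_{k,i})$ \emph{paired} if there are involutions $\tau_k$ of $[d]$ with $a^\circ_{k,\tau_ki}=a^\circ_{k,i}$ and $u^\circ_{k,\tau_ki}=-u^\circ_{k,i}$. Let $\Theta^\circ=\Theta_0^\circ+\Theta_1^\circ$ be the signal they define, and let $\tL^\circ$ be its population likelihood. Let $\tau_k$ act on tensors by permuting the mode-$k$ slices. It fixes $\Theta_0^\circ$ and negates $\Theta^\circ_1$. Define the commuting orthogonal projections
\[
P_k=(I+\tau_k)/2,\qquad D_k=(I-\tau_k)/2,\qquad P=P_1\cdots P_K.
\]
Split $\tL^\circ=\tL_++\tL_-$, where
\begin{gather*}
\tL_+(\Theta)=\avg_\omega\psi(\theta_\omega;\theta^\circ_{0,\omega},\theta^\circ_{1,\omega}),\qquad
\psi(t;v,w)=\sum_\ell\frac{p_\ell(v+w)+p_\ell(v-w)}2\,\phi_\ell(t),\\
\tL_-(\Theta)=\sum_\ell\langle\mathcal O_\ell,\phi_\ell(\Theta)\rangle,\qquad
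\mathcal O_\ell=\frac{p_\ell(\Theta_0^\circ+\Theta_1^\circ)-p_\ell(\Theta_0^\circ-\Theta_1^\circ)}2.
\end{gather*}
Thus $\tL_+$ is the likelihood with the sign of $\Theta_1^\circ$ erased. Note that $D_k\mathcal O_\ell=\mathcal O_\ell$ for every $k$.

\begin{lem}[Quadratic cost and cubic gain]\label{lem:cubic}
Let $(\Theta,\beta)\in\tP_R\times\tB$, and let $Q$ be $P$ or one of the $P_k$.
\begin{enumerate}
\item $Q\Theta\in\tP_R$, $\tL_-(Q\Theta)=0$, and $\tL_+(\Theta)\leq\tL_+(Q\Theta)-\frac\mu2\|\Theta-Q\Theta\|^2$.
\item $|\tL_-(\Theta)|\leq C\|D_1\Theta\|$.
\item If $j,k,l$ are distinct modes and $\sigma_R^{(j)}(\Theta),\sigma_R^{(k)}(\Theta)\geq\eta>0$, then
\[
|\tL_-(\Theta)|\leq C_\eta\|D_j\Theta\|\,\|D_k\Theta\|\,\|D_l\Theta\|.
\]
\end{enumerate}
\end{lem}
\begin{proof}
(i) Averaging slices increases neither the rank nor $\|\cdot\|_\infty$. The tensors $\phi_\ell(Q\Theta)$ and $\nabla\tL_+(Q\Theta)$ are fixed by $Q$. They are therefore orthogonal to $\mathcal O_\ell$ and to $\Theta-Q\Theta$. Strong concavity gives the inequality.

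(ii) We have $\langle\mathcal O_\ell,\phi_\ell(\Theta)\rangle=\langle\mathcal O_\ell,D_1\phi_\ell(\Theta)\rangle$, and $\phi_\ell$ is Lipschitz on $[-\alpha,\alpha]$.

(iii) Let $(j,k,l)=(1,2,3)$ and write $m=(i_3,\ldots,i_K)$. By Lemma~\ref{lem:factor}, $\theta_{ii'm}=x_i^\top B_my_{i'}$ with bounded $x_i,y_{i'}\in\R^R$ and bounded $B_m\in\R^{R\times R}$.

The matrix $d^{-K/2}\Theta_{(1)}$ is the product of $d^{-1/2}X_1$ and a matrix with $R$ rows. Both have bounded operator norm, so both have $R$th singular value at least $c\eta$. The bound for the second matrix gives $\avg_i|x_i-x_{\tau_1i}|^2\leq C_\eta\|D_1\Theta\|^2$. The same holds for $y$ in mode 2. The bounds for $d^{-1/2}X_1$ and $d^{-1/2}X_2$ together give $\avg_m|B_m-B_{\tau_3m}|^2\leq C_\eta\|D_3\Theta\|^2$.

The map $(x,y,B)\mapsto\phi_\ell(x^\top By)$ has bounded third derivatives on bounded sets. Hence the entry $(i,i',m)$ of $D_1D_2D_3\phi_\ell(\Theta)$ is at most
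\[
C\,|x_i-x_{\tau_1i}|\,|y_{i'}-y_{\tau_2i'}|\,|B_m-B_{\tau_3m}|
\]
in absolute value. The average of this product factorizes. Now use $\mathcal O_\ell=D_1D_2D_3\mathcal O_\ell$ and $\|\mathcal O_\ell\|_\infty\leq1$.
\end{proof}

The cubic bound needs two modes in which the rank is fully used. The next lemma provides them for every $R$.

\begin{lem}[Saturation]\label{lem:sat}
Under the assumptions of Theorem~\ref{thm:trap}, there is $C_0$ such that for every $R\geq1$ and $\alpha\geq C_0R$, the following holds for some $\eta>0$. Suppose that in each mode the rows $(a^\circ_{k,i},u^\circ_{k,i})$ lie in the convex hull of the support of the row law, and that their empirical law is within Wasserstein distance $\eta$ of that law. Then every $(\Theta,\beta)\in\tP_R\times\tB$ with $\tL_+(\Theta,\beta)\geq\max_{\tP_R\times\tB}\tL_+-\eta$ has $\sigma_R^{(k)}(\Theta)\geq\eta$ for at least two modes $k$.
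\end{lem}
\begin{proof}
Let $\xi_k=(a_k,u_k)$ be independent with the row laws. Put $v=\tA(a_1,\ldots,a_K)$ and $w=\tD(u_1,\ldots,u_K)$. Derivatives of $\psi$ are in $t$.

The variable $v$ is bounded, $p_1$ is decreasing and $p_L$ is increasing. The weights of $\phi_1$ and $\phi_L$ in $\psi$ are therefore bounded below, uniformly over all real values of $w$. Lemma~\ref{lem:link}(i) gives $\psi(t;v,w)\leq C-c|t|$. So there is $C_1$, independent of $R$ and $\alpha$, such that under any joint law of $(t,v,w)$ with $v$ in its range,
\begin{equation}\label{eq:coer}
\E\psi(t;v,w)\geq\E\psi(0;v,w)\quad\Longrightarrow\quad\E|t|\leq C_1.
\end{equation}
Let $C_2$ bound $|\psi|$ for $|t|\leq C_1$.

\emph{Step 1: a function of one mode can be improved.} We claim that for any $\beta$, $k$ and function $g$, the variable $\psi'(g(\xi_k);v,w)$ is not almost surely zero. Suppose otherwise, and condition on $\xi_k$ and on $a_1,\ldots,a_K$. Then $v$ and $t=g(\xi_k)$ are fixed. For almost every $u_k$, the variable $w$ is a nonconstant polynomial in the other $u_j$, so it has no atoms. By analyticity, $\psi'(t;v,\cdot)$ vanishes identically. Lemma~\ref{lem:link}(ii), with weights $\phi'_\ell(t)$, shows that the cut-off points are symmetric about $v$. A finite set has at most one center of symmetry, so the model is palindromic. This proves the claim.

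Products $\chi=\chi_1(\xi_1)\cdots\chi_K(\xi_K)$ of continuous functions span a dense subspace of $L^2$. Hence, for continuous $g$, some $g+\chi$ with $|\chi|\leq1$ has a strictly larger value of $\E\psi$. Let
\[
m_k=\max_{\beta\in\tB}\E\max_t\E\{\psi(t;v,w)\mid\xi_k\}.
\]
The inner maximizer is continuous in $\xi_k$ and bounded by $C_1$. Applying the improvement to it, we obtain $\gamma_0>0$, a vector $\beta\in\tB$, and a sum of two continuous product functions, bounded by $C_1+1$, whose value is at least $\max_km_k+\gamma_0$. Choose
\[
C_0>\max\{C_1+1,\ C_1C_2/\gamma_0\},
\]
and also larger than the almost sure bound on $\|\Theta^*\|_\infty$.

\emph{Step 2: a limiting problem.} Suppose that the lemma fails along a sequence $\eta\to0$. After passing to a subsequence and relabeling the modes, $\sigma_R^{(k)}(\Theta)\to0$ for all $k\geq2$. Factor each $\Theta$ as in Lemma~\ref{lem:factor}. Along a further subsequence, the cores converge to $\tC$, the cut-off points converge to $\beta$, and the empirical law of $(a^\circ_{k,i},u^\circ_{k,i},x_{k,i})$ converges weakly to a law $\nu_k$. The $(a,u)$-marginal of $\nu_k$ is the law of $\xi_k$.

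Let $Z_k$ be the compact support of $\nu_k$, with points $z_k=(a_k,u_k,x_k)$. Put $\nu=\bigotimes_k\nu_k$ and $\vartheta(z)=\tC(x_1,\ldots,x_K)$. The mode-$k$ rank of a function on $\prod_kZ_k$ is the dimension of the span of its sections in the variable $z_k$. Call a function \emph{admissible} if it is continuous, bounded by $\alpha$, and of rank at most $R$ in every mode.

The function $\vartheta$ is admissible, since each point of $Z_k$ is a limit of rows. Its rank is at most $R-1$ in the modes $k\geq2$, since singular values are continuous functions of the core and the Gram matrices of the factors. Finally, $(\vartheta,\beta)$ maximizes
\[
\Psi(G)=\int\psi(G;v,w)\,d\nu
\]
over admissible $G$ and over $\tB$. To see this, evaluate $G$ at the points of $Z_k$ nearest to the rows. This gives tensors in $\tP_R$ on which $\tL_+$ tends to $\Psi(G)$, while $\tL_+(\Theta)\to\Psi(\vartheta)$.

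If $R=1$, then $\vartheta=0$, contradicting Step 1 with $g=0$. From now on $R\geq2$, and Step 1 gives
\begin{equation}\label{eq:margin}
\Psi(\vartheta)\geq m_1+\gamma_0.
\end{equation}

\emph{Step 3: the entrywise bound is inactive on most fibers.} Write $z'=(z_2,\ldots,z_K)$, with law $\nu'$. For continuous $0\leq\chi\leq1$ on $Z_1$, the function $(1-\chi(z_1))\vartheta$ is admissible. Optimality and concavity give $\int\chi\{\psi(0;v,w)-\psi(\vartheta;v,w)\}\,d\nu\leq0$. By continuity and~\eqref{eq:coer},
\[
\int|\vartheta(z_1,z')|\,d\nu'\leq C_1\qquad\text{for every }z_1\in Z_1.
\]
The slices $\vartheta(z_1,\cdot)$ form a compact set whose span has dimension at most $R$. Choose a basis of maximal volume among them. By Cramer's rule, every slice is a combination of this basis with coefficients in $[-1,1]$. Thus $\int\max_{z_1}|\vartheta(z_1,z')|\,d\nu'\leq C_1R$. The relatively open set $O=\{z':\max_{z_1}|\vartheta(z_1,z')|<\alpha\}$ therefore satisfies
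\begin{equation}\label{eq:O}
\nu'(O^c)\leq C_1/C_0<1.
\end{equation}

\emph{Step 4: all fibers over $O$ coincide.} Let $\mathcal X$ be the span of the fibers $\vartheta(\cdot,z')$. Take $g\in\mathcal X$ and a continuous product function $\chi(z')$ supported in $O$. The modes $k\geq2$ have spare rank, so $\vartheta+\varepsilon g\chi$ is admissible for small $|\varepsilon|$. The first-order conditions show that, for each $z'\in O$, the fiber $\vartheta(\cdot,z')$ maximizes the strictly concave function
\begin{equation}\label{eq:fiber}
g\in\mathcal X\ \longmapsto\ \int\psi\big(g(z_1);\tA(a_1,a'),\tD(u_1,u')\big)\,d\nu_1(z_1).
\end{equation}
Here $a'=(a_2,\ldots,a_K)$ and $u'=(u_2,\ldots,u_K)$. The maximizer $G(a',u')$ of~\eqref{eq:fiber} exists for \emph{every} $u'\in(\R^{r_1})^{K-1}$. By~\eqref{eq:coer} it is bounded in the finite-dimensional space $\mathcal X$. By the analytic implicit function theorem it is analytic in $u'$.

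Let $O_2\times\cdots\times O_K\subset O$ be any nonempty open box. Each $O_k$ has positive measure. By Fubini's theorem there is $\bar a_k$ such that
\[
E_k=\{u:(\bar a_k,u,x)\in O_k\text{ for some }x\}
\]
has positive Lebesgue measure. Fix $z_1$ and put $\Gamma(u')=G(\bar a',u')(z_1)$. On $\prod_kE_k$ this function agrees with $\vartheta$. Regard it as a kernel in $u_2$ and $(u_3,\ldots,u_K)$. Its minors of order $R+1$ are analytic and vanish on a set of positive measure, so they vanish identically. Hence the kernel has finite rank.

By multilinearity of $\tD$, we have $\Gamma(tu_2,t'u_3,u_4,\ldots,u_K)=\gamma(tt')$ for a bounded analytic function $\gamma$ on $\R$. The functions $t\mapsto\gamma(tt')$ span a finite-dimensional space. This space contains their derivatives in $t'$ at zero, which are $\gamma^{(j)}(0)t^j$. So $\gamma$ is a polynomial, and being bounded it is constant.

Thus $G(\bar a',tu_2,u_3,\ldots,u_K)$ does not depend on $t$. Choose $u'\in\prod_kE_k$ with $\tD(\cdot,u')\neq0$, and let $t\to\infty$. Since $u_1$ has a density, the function~\eqref{eq:fiber} converges pointwise to $g\mapsto\frac12\int(\phi_1+\phi_L)(g)\,d\nu_1$. Therefore $G(\bar a',u')$ equals the unique maximizer $g_\infty$ of this limit on $\mathcal X$. The function $g_\infty$ does not depend on the box. Every open box in $O$ thus contains a point whose fiber is $g_\infty$. By continuity, $\vartheta(z_1,z')=g_\infty(z_1)$ on $Z_1\times O$.

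\emph{Step 5: contradiction.} By~\eqref{eq:coer}, for each $z_1$ the function $t\mapsto\int_O\psi(t;v,w)\,d\nu'$ is maximal at some $|t|\leq C_1$. Using $\psi\leq0$ and~\eqref{eq:O}, we get
\[
\Psi(\vartheta)\leq\int\max_{|t|\leq C_1}\int_O\psi(t;v,w)\,d\nu'\,d\nu_1
\leq m_1+C_2\nu'(O^c)<m_1+\gamma_0.
\]
This contradicts~\eqref{eq:margin}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:trap}]
By Lemma~\ref{lem:match}, the rows can be changed by $o_P(1)$ on average so that they are paired and satisfy the hypothesis of Lemma~\ref{lem:sat} with high probability. Then $\|\Theta_j^\circ-\Theta_j\|=o_P(1)$ for $j=0,1$. Since the $p_\ell$ are Lipschitz, Lemma~\ref{lem:factor} gives
\[
e_n:=\sup_{\tP_R\times\tB}|\tL_n-\tL^\circ|=o_P(1).
\]
Put $m_+=\max\tL_+$ and $\delta(\Theta)=\|\Theta-P\Theta\|$, so that $\|D_k\Theta\|\leq\delta(\Theta)$. If $\tL_+(\Theta)\geq m_+-\eta$, then Lemmas~\ref{lem:sat} and~\ref{lem:cubic} give $\tL^\circ\leq m_+-\mu\delta^2/2+C\delta^3$. Otherwise Lemma~\ref{lem:cubic}(ii) gives $\tL^\circ\leq m_+-\eta+C\delta$. Hence there is a constant $\delta_1>0$ such that
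\begin{equation}\label{eq:tube}
\tL^\circ(\Theta,\beta)\leq m_+-\frac\mu4\delta(\Theta)^2\qquad\text{whenever }\delta(\Theta)\leq\delta_1.
\end{equation}
By Lemma~\ref{lem:cubic}(i), $\tL^\circ$ equals $m_+$ at some point with $\delta=0$.

Let $(\check\Theta,\check\beta)$ maximize $\tL_n$ over the compact set of feasible points with $\delta\leq\delta_1$. Its value is within $e_n$ of $m_+$, and~\eqref{eq:tube} gives $\delta(\check\Theta)^2\leq8e_n/\mu$. With high probability it is therefore a local maximizer on $\tP_R\times\tB$. A path from it to a higher point must cross $\{\delta=\delta_1\}$, where $\tL_n$ is lower by at least $\mu\delta_1^2/4-2e_n$. This is property (b).

For property (a), Gibbs' inequality bounds $\psi(t;v,w)$ by the negative entropy of the mixture $\{p(v+w)+p(v-w)\}/2$. Hence $\tL_n(\Theta^*,b)-m_+$ is at least the expected Jensen--Shannon divergence between $p(v+w)$ and $p(v-w)$, minus $o_P(1)$. This expectation is positive, because $w\neq0$ almost surely.

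Finally, $P\Theta^\circ_1=0$ and $(I-P)\Theta^\circ=\Theta_1^\circ$. So $|\langle\check\Theta,\Theta^\circ_1\rangle|\leq C\delta(\check\Theta)$ and $\|\check\Theta-\Theta^\circ\|\geq\|\Theta_1^\circ\|-\delta(\check\Theta)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:many}}
For $T\subset[r]$, let $h_{k,T}(i)=\prod_{j\in T}\epsilon_{k,i,j}$ and $\tH_T=\bigotimes_kh_{k,T}$. In each mode, the Gram matrix of the $h_{k,T}$ is $I+o_P(1)$. Let $z$ be uniform on $\{\pm1\}^r$, and write $z_T=\prod_{j\in T}z_j$. For any function $\gamma$, the Walsh expansion gives the exact identity
\begin{equation}\label{eq:walsh}
\gamma(\Theta^*)=\sum_T\gamma_T(\lambda)\tH_T,\qquad\gamma_T(\lambda)=\E\{\gamma(\lambda\cdot z)z_T\}.
\end{equation}
For a family $S$ of subsets of $[r]$, define
\[
a^S(\lambda)=\argmax_{a\in\R^S}\ \E\sum_\ell p_\ell(\lambda\cdot z)\,\phi_\ell\Big(\sum_{T\in S}a_Tz_T\Big),\qquad
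\Theta_S=\sum_{T\in S}a_T^S\tH_T.
\]
The objective is analytic and coercive, with negative definite Hessian. Hence $a^S$ is analytic on $\R^r$.

\begin{lem}[Every family is a trap]\label{lem:barrier}
Suppose that $|S|=R$, that $a_T^S\neq0$ for all $T\in S$, and that $\alpha\geq\sum_T|a^S_T|$. There is $\delta_1>0$ such that, uniformly over $\Theta\in\tP_R$ with $\|\Theta-\Theta_S\|\leq\delta_1$,
\[
\tL_n(\Theta)\leq\tL_n(\Theta_S)-\frac\mu4\|\Theta-\Theta_S\|^2+o_P(1).
\]
In denoising, the same holds for $F$ without the entrywise constraint.
\end{lem}
\begin{proof}
The first-order conditions for $a^S$ give $\nabla\tL(\Theta_S)=\sum_{T\notin S}g_T\tH_T$ for some constants $g_T$. Let $U_k$ be the column space of $\Theta_{(k)}$, and let $H_k=\operatorname{span}\{h_{k,T}:T\in S\}$. For $T\notin S$ we have $\|\Pi_{H_k}h_{k,T}\|=o_P(1)$ and
\[
|\langle\tH_T,\Theta\rangle|\leq\|\Theta\|\prod_k\|\Pi_{U_k}h_{k,T}\|.
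\]
Strong concavity and Lemma~\ref{lem:factor} now give, uniformly on $\tP_R$,
\begin{equation}\label{eq:global}
\tL_n(\Theta)\leq\tL_n(\Theta_S)-\frac\mu2\|\Theta-\Theta_S\|^2+C\prod_{k=1}^K\|\Pi_{U_k}-\Pi_{H_k}\|+o_P(1).
\end{equation}
With high probability $\sigma_R^{(k)}(\Theta_S)\geq c$. Wedin's perturbation bound then gives $\|\Pi_{U_k}-\Pi_{H_k}\|\leq C\|\Theta-\Theta_S\|$. Since $K\geq3$, the quadratic term absorbs the product when $\delta_1$ is small.

For $F$, apply strong concavity directly. By Lemma~\ref{lem:noise}, $\nabla F(\Theta_S)-\nabla\tL(\Theta_S)$ has spectral norm $o_P(1)$, so its contribution is $o_P(1)$ by~\eqref{eq:dual}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:many}]
Let $S$ consist of $R$ subsets of size $m$, and let $T\in S$. We show that $a_T^S\not\equiv0$. Take $\lambda$ supported on $T$. Every other $T'\in S$ contains some $j\notin T$. Flipping $z_j$ leaves $\lambda\cdot z$ unchanged, so $a_{T'}^S=0$ by uniqueness. If also $a_T^S=0$, the first-order condition says that $s_T(\lambda)=0$, with $s$ as in~\eqref{eq:s}. By Lemma~\ref{lem:link}, the odd part of $s$ is bounded and nonconstant. Lemma~\ref{lem:walsh} therefore gives a $\lambda$ supported on $T$ with $s_T(\lambda)\neq0$, as required.

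By analyticity, for almost every $\lambda$ all these coefficients $a_T^S$ and $s_T$ are nonzero. Take $\alpha$ at least $\sum_j|\lambda_j|$ and at least $\max_S\sum_T|a_T^S|$. By Lemma~\ref{lem:barrier}, a maximizer of $\tL_n$ on the feasible part of the $\delta_1$-ball around $\Theta_S$ lies within $o_P(1)$ of the center and has property (b).

Since $S$ contains no singleton, $\langle\Theta_S,\Theta^*\rangle=o_P(1)$. Property (a) then follows from $\tL(\Theta)\leq\tL(\Theta^*)-\mu\|\Theta-\Theta^*\|^2/2$ and the convergence of $\tL_n$ to $\tL$. Distinct families give separated traps, because the $\tH_T$ are asymptotically orthonormal.

Finally, $a^S(0)=0$. Its derivative at zero vanishes, since $\E z_jz_T=0$ for $T\in S$. Thus $a^S=O(|\lambda|^2)$, which gives the last claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fail}}
\begin{proof}[Proof of (i)]
Fix a small $e>0$. For one run, let $x_k$ be the initial factors. Apply Lemma~\ref{lem:match} to the extended rows $(u_{k,i},x_{k,i})$, with the reflection $(u,x)\mapsto(-u,x)$. The lemma fails with exponentially small probability, so it holds for $e^{cd}$ runs at once if $c$ is small. The event of Lemma~\ref{lem:factor} is common to all runs. Thus each run has a pairing with $\sup|\tL_n-\tL^\circ|\leq e$ and $\|\Theta^*-\Theta^\circ\|\leq e$, for which the ratios
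\[
o_k=\|D_kx_k\|/\|x_k\|
\]
are initially at most $\sqrt e$.

We first show that the iterates stay away from zero. Put $\bar s(u)=\E s(\tD(u,u_2,\ldots,u_K))$. Its Taylor coefficient of order $2j$ is a nonzero multiple of $s^{(2j)}(0)$. By Lemma~\ref{lem:link}(ii), $s$ is not odd. So the analytic function $\bar s$ is nonzero, and $\E\bar s(u_1)^2>0$. The derivative of $\tL$ at zero in the bounded direction $(\bar s(u_{1,i}))_i\otimes x_2\otimes\cdots\otimes x_K$ is close to
\[
(\E x_{2,1})^{K-1}\,\E\bar s(u_1)^2\neq0.
\]
Hence the first update reaches $\tL_n(0)+c'$, where $c'>0$ does not depend on $e$. The likelihood never decreases afterwards, and $\tL$ is Lipschitz. So all iterates have $\|\Theta\|\geq\eta$ for a constant $\eta>0$.

Let $\Theta$ be the result of updating mode $k$. Then $P_k\Theta$ was feasible in the same update. By Lemma~\ref{lem:cubic}(i),
\[
\tfrac\mu2\|D_k\Theta\|^2\leq\tL_-(\Theta)+2e.
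\]
For a rank-one tensor, $\sigma_1^{(j)}(\Theta)=\|\Theta\|$ and $\|D_j\Theta\|=o_j\|\Theta\|$. Lemma~\ref{lem:cubic}(iii) therefore gives
\[
o_k\leq C_3(o_jo_l+\sqrt e)
\]
for two other modes $j,l$ and a constant $C_3\geq1$. Core updates do not change the ratios. If $4C_3^2\sqrt e\leq1$, induction gives $o_k\leq2C_3\sqrt e$ at all times. Hence $|\langle\Theta,\Theta^\circ\rangle|=|\langle D_1\Theta,\Theta^\circ\rangle|\leq C\sqrt e$. Take $e$ small.
\end{proof}

For the other two parts we note that a block update cannot jump a barrier. The segment between the old and new tensors is feasible, and by concavity the objective on it is at least its old value. Consequently, in the setting of Lemma~\ref{lem:barrier}:
\begin{quote}
$(*)$ Suppose that an iterate lies in the $\delta_1$-ball around $\Theta_S$ and has value at least that of $\Theta_S$ minus a small $e$. Then all later iterates lie within $C\sqrt e+o_P(1)$ of $\Theta_S$.
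\end{quote}

\begin{proof}[Proof of (ii)]
Let $S$ index the trap, and index the columns $x_{k,T}$ of $X_k$ by $T\in S$. Recall that $s_T\neq0$ for $T\in S$. For a large constant $N$, consider the event that the initial core is within $1/N$ of the diagonal tensor of ones, and that
\[
\big|\sqrt d\,\langle h_{k,T'},x_{k,T}\rangle-N\mathbf 1\{T'=T\}\big|\leq1
\qquad(k\geq2,\ T\in S,\ T'\subset[r]).
\]
Given the signs, the variables $\sqrt d\langle h_{k,T'},x_{k,T}\rangle$ are jointly Gaussian with covariance $I+o_P(1)$. So this event has probability bounded below. We intersect it with three events of high probability.
\begin{enumerate}[label=(\alph*)]
\item $\nabla F(0)=\sum_Ts_T\tH_T+\tZ$ with $\|\tZ\|_\sigma\leq Cd^{-(K-1)/2}$. The initial factors have Gram matrices $I+o(1)$ and entries bounded by $\log d$.
\item For $k<K$, every contraction of $\nabla F(0)$ with initial columns in the modes $k+1,\ldots,K$ has entries bounded by $d^{-(K-k)/2}\log^Kd$.
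\item Along every mode-$K$ fiber, the average of $-\phi''_{y_\omega}(0)x_{K,i_K}x_{K,i_K}^\top$ is $\bar hI+o(1)$, uniformly, for a constant $\bar h>0$.
\end{enumerate}
Here (a) uses~\eqref{eq:walsh} and Lemma~\ref{lem:noise}. For (b), apply the Gaussian tail bound one mode at a time. For (c), the terms are i.i.d.\ given the signs in the other modes, with a law that does not depend on those signs; Bernstein's inequality and a union bound apply.

Write $\varrho$ for any error of norm $O(1/N)+o(1)$. We claim that for $k<K$, after multiplication by a scalar, the updated $X_k$ has polylogarithmic entries and columns $c_{k,T}h_{k,T}+\varrho$. The constants $c_{k,T}\neq0$ do not depend on $N$. The scalar does not affect the next fitted tensor.

Assume the claim for the modes before $k$. Row $i$ of $X_k$ maximizes $\avg_m\phi_{y_{im}}(x^\top w_m)$, with the extended $\phi_\ell$, where $w_m$ is the core contracted with the rows of the other factors. The vectors $w_m$ are polylogarithmic in size, and
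\[
\Sigma:=\avg_mw_mw_m^\top=\operatorname{diag}\Big(\prod_{j<k}c_{j,T}^2\Big)+\varrho.
\]
By (b), the gradient $g_i$ of the row objective at zero is at most $d^{-(K-k)/2}$ times a power of $\log d$. By strong concavity so is the maximizer, and all fitted entries are $o(1)$. The mean value theorem and (c) show that the new row is $(\bar h\Sigma+o(1))^{-1}g_i$, uniformly in $i$. By (a), column $T$ of the matrix with rows $g_i$ is
\[
(N/\sqrt d)^{K-k}\Big(s_T\prod_{j<k}c_{j,T}\;h_{k,T}+\varrho\Big).
\]
This proves the claim.

The update of $X_K$ maximizes $F$ over a subspace $V$ with $\Pi_V=\Pi_{V_S}+\varrho$, where
\[
V_S=\operatorname{span}\Big\{\bigotimes_{k<K}h_{k,T}:T\in S\Big\}\otimes\R^d.
\]
We have $\Theta_S\in V_S$ and $\|\nabla F(\Theta_S)\|\leq C$. As in Lemma~\ref{lem:barrier}, $\|\Pi_{V_S}\nabla F(\Theta_S)\|=o_P(1)$. The maximizer is within $\mu^{-1}\|\Pi_V\nabla F(\Pi_V\Theta_S)\|$ of $\Pi_V\Theta_S$, so it equals $\Theta_S+\varrho$. Take $N$ large and apply $(*)$.
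\end{proof}

\begin{proof}[Proof of (iii)]
Let $S$ be the family of subsets of $[r-1]$ of odd size, so that $|S|=R$. The function $\gamma=\sum_\ell\ell p_\ell-(L+1)/2$ is odd, bounded and increasing. When $\lambda_r=0$, we have $\gamma_T=0$ for $T\notin S$. By Lemma~\ref{lem:walsh}, for almost every such $\lambda$ we have $\gamma_T\neq0$ for all $T\in S$. Hence
\begin{equation}\label{eq:gap}
\min_{T\in S}|\gamma_T(\lambda)|>\max_{T\notin S}|\gamma_T(\lambda)|
\end{equation}
on a nonempty open subset of $\R^r$.

Next we show that $a_T^S\not\equiv0$ for $T\in S$. Let $\bar\theta(v,w)=\argmax_t\psi(t;v,w)$. This function is analytic, is odd in $v$, and lies between $v-w$ and $v+w$. The characters in $S$ span the odd functions of $z_1,\ldots,z_{r-1}$. Therefore
\[
\sum_{T\in S}a_T^Sz_T=\bar\theta\Big(\sum_{j<r}\lambda_jz_j,\ \lambda_r\Big).
\]
If $\bar\theta(\cdot,w)$ were a polynomial, it would be the identity. But $\psi'(1;1,w)\to\frac12(\phi_1+\phi_L)'(1)$ as $w\to\infty$, and this limit is negative because $\phi_1+\phi_L$ is even and strictly concave. So $\bar\theta(\cdot,w)$ is not a polynomial for large $w$, and Lemma~\ref{lem:walsh} applies. We may thus shrink the open set so that $\lambda_r$ and all $a^S_T$ are nonzero on it. Take $\alpha>\sum_T|a_T^S|$.

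The unfoldings of $\tY-\E(\tY\mid\Theta^*)$ have normalized operator norm $O_P(d^{-1/2})$, by Lemma~\ref{lem:noise}. Let $W$ be the leading right singular space of the centered data in mode $k$, and let $w_T=\bigotimes_{j\neq k}h_{j,T}$. By~\eqref{eq:walsh}, \eqref{eq:gap} and Wedin's bound, $\|\Pi_Ww_T-w_T\|=o_P(1)$ for $T\in S$. Let $Y_i$ be the $i$th centered data slice. The vector
\[
\hat h_{k,T}(i)=\gamma_T^{-1}\langle Y_i,\Pi_Ww_T\rangle
\]
lies in the leading left singular space. The slices are bounded, so Hoeffding's inequality gives $\|\hat h_{k,T}-h_{k,T}\|_\infty=o_P(1)$.

Hence $\sum_Ta_T^S\bigotimes_k\hat h_{k,T}$ is feasible in the initial core problem, and the initial value is at least $\tL_n(\Theta_S)-o_P(1)$. The proof of~\eqref{eq:global} remains valid with $U_k$ any space containing the column space. Applied to the initial factor spaces, it shows that the initial tensor is within $o_P(1)$ of $\Theta_S$. By $(*)$, so are all iterates. Since $\{r\}\notin S$, we have $\langle\Theta^*-\Theta_S,\tH_{\{r\}}\rangle=\lambda_r+o_P(1)$.
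\end{proof}

\subsection{Proof of Theorem~\ref{thm:fix}}
\begin{proof}
The entries of $\nabla F(\Theta^*)$ are independent, centered and bounded. We work on the event of Lemma~\ref{lem:noise}. By~\eqref{eq:dual}, uniformly over tensors of any fixed rank,
\begin{equation}\label{eq:Q}
\frac\mu2x^2-o(1)x\leq F(\Theta^*)-F(\Theta)\leq\frac M2x^2+o(1)x,\qquad x=\|\Theta-\Theta^*\|.
\end{equation}

\emph{Step 1: growth and truncation.} Fix a small $\varepsilon>0$. During the increments $F(\Theta)\geq F(0)$, so $\|\Theta\|$ and $\|\nabla F(\Theta)\|$ are bounded. Optimality of the core gives $\langle\nabla F(\Theta),\Theta\rangle=0$. Suppose that $F(\Theta)<F(\Theta^*)-\varepsilon$. Concavity gives $\langle\nabla F(\Theta),\Theta^*\rangle>\varepsilon$, so that
\[
\|\nabla F(\Theta)\|_\sigma\geq\varepsilon/(\alpha r^{K/2}).
\]
By Lemma~\ref{lem:probe} and smoothness, the next increment raises $F$ by a constant $c(\varepsilon)$ with conditional probability at least $3^{-K}$. Since $F(\Theta^*)-F(0)\leq C$, a constant number $J$ of increments reaches $F(\Theta)\geq F(\Theta^*)-\varepsilon$ with probability at least $1-\delta$.

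By~\eqref{eq:Q}, we then have $\|\Theta-\Theta^*\|\leq C\sqrt\varepsilon$, where $C$ does not depend on $J$. The higher-order SVD is within a factor $\sqrt K$ of the best rank-$r$ approximation \citep{delathauwer}, so truncation changes only $C$. The sweeps do not decrease $F$. By~\eqref{eq:Q} again, all later iterates stay within $C\sqrt\varepsilon$ of $\Theta^*$, and so they have $\sigma_r^{(k)}\geq\kappa/2$.

\emph{Step 2: linear convergence.} Let $\hat\Theta$ maximize $F$ over all tensors of rank at most $r$. By~\eqref{eq:Q}, $\|\hat\Theta-\Theta^*\|=o(1)$. For a rank-$r$ tensor $\Theta$ in the neighborhood above, let $V_0(\Theta),\ldots,V_K(\Theta)$ be the subspaces obtained by varying the core or one factor. They are determined by the column and row spaces of the unfoldings, so their projections are Lipschitz in $\Theta$ by Wedin's bound. Put
\[
g(\Theta)=\sum_{k=0}^K\|\Pi_{V_k(\Theta)}\nabla F(\Theta)\|,\qquad x=\|\Theta-\hat\Theta\|.
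\]
Choose orthonormal factors and cores of $\Theta$ and $\hat\Theta$ that differ by $O(x)$. Multilinear expansion writes $\hat\Theta-\Theta$ as a sum of terms of norm $O(x)$ in the spaces $V_k$, plus a remainder of norm $O(x^2)$ and rank at most $2r$. Also $\|\nabla F(\Theta)\|_\sigma\leq C\sqrt\varepsilon+o(1)$. For small $\varepsilon$, strong concavity and~\eqref{eq:dual} give
\[
0\leq F(\hat\Theta)-F(\Theta)\leq Cg(\Theta)x-\frac\mu4x^2.
\]
Thus $x\leq Cg(\Theta)$ and $F(\hat\Theta)-F(\Theta)\leq Cg(\Theta)^2$. Any other maximizer has $g=0$, so $\hat\Theta$ is unique.

Suppose that a sweep from $\Theta$ raises $F$ by $\Gamma$. By strong concavity, each block update has length at most $\sqrt{2\Gamma/\mu}$. Immediately after its update, the projected gradient of a block is zero. Lipschitz continuity gives $g(\Theta)\leq C\sqrt\Gamma$. Hence
\[
F(\hat\Theta)-F(\Theta)\leq C\Gamma,\qquad x^2\leq C\Gamma\leq C\{F(\hat\Theta)-F(\Theta)\}.
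\]
The first bound makes the gap in $F$ decay geometrically, and the second transfers this decay to $x$.

\emph{Step 3: the limit lies in $\tP_r$.} Fix a mode. Let $W$ and $\hat W$ be the row spaces of the unfoldings of $\Theta^*$ and $\hat\Theta$, so that $\|\Pi_W-\Pi_{\hat W}\|=o(1)$. The slice $\hat\theta_i$ maximizes the averaged slice objective $F_i$ over $\hat W$. Therefore, uniformly in $i$,
\[
\mu\|\hat\theta_i-\Pi_{\hat W}\theta_i^*\|\leq\|\Pi_{\hat W}\nabla F_i(\Pi_{\hat W}\theta_i^*)\|
\leq\|\Pi_W\nabla F_i(\theta_i^*)\|+o(1).
\]
The space $W$ is fixed and has dimension $r$. Hoeffding's inequality and a union bound give $\max_i\|\hat\theta_i-\theta^*_i\|=o_P(1)$.

Choose orthonormal factors and cores of $\hat\Theta$ and $\Theta^*$ that differ by $o(1)$. Then $\theta_i^*=Bx_i$ and $\hat\theta_i=\hat B\hat x_i$, where $x_i,\hat x_i$ are factor rows, $B$ has singular values in $[\kappa,\alpha]$, and $\|\hat B-B\|=o(1)$. So the rows $x_i$ are bounded and $\max_i|\hat x_i-x_i|=o_P(1)$. This holds in every mode, and~\eqref{eq:tucker} gives $\|\hat\Theta-\Theta^*\|_\infty=o_P(1)$. Thus $\hat\Theta\in\tP_r$ with high probability. Since $F=\tL_n$ on $\tP_r$, it is the unique maximizer of $\tL_n$ there.
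\end{proof}

\section{Conclusions}
The likelihood of an ordinal tensor has spurious maxima that neither more data nor more rank removes. They arise because the link creates harmonics of the signal, and because for order three or more a fitted harmonic is stable against a missing component. Rank continuation avoids them.

Several questions remain. We have not classified all local maxima. In particular, we do not know whether a typical dense core with centered continuous factors has traps when the cut-off points are exactly symmetric. Theorem~\ref{thm:trap} uses compactness and gives no rate for the depth as a function of $R$. Theorem~\ref{thm:fix} assumes complete observations and known cut-off points, and its extension to completion is open.

\appendix
\section{Auxiliary lemmas}
\begin{lem}[Properties of the link]\label{lem:link}\leavevmode
\begin{enumerate}
\item The functions $\phi_\ell\leq0$ are analytic, with $\phi_\ell''<0$ and $\phi_1'<\cdots<\phi_L'$. Moreover, $\phi_1(t)+\phi_L(t)\leq C-c|t|$ uniformly over $\tB$.
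\item If $w_1<\cdots<w_L$, then $\gamma=\sum_\ell w_\ell p_\ell$ is analytic, bounded and strictly increasing. If $\gamma(v+t)+\gamma(v-t)$ is constant in $t$, then the cut-off points are symmetric about $v$.
\end{enumerate}
\end{lem}
\begin{proof}
(i) Let $\zeta$ have density $f'=e^{-V}$. Then
\[
\phi_\ell'(t)=\E\{V'(\zeta)\mid\beta_{\ell-1}-t<\zeta\leq\beta_\ell-t\}.
\]
Since $V'$ is strictly increasing, this conditional mean increases with $\ell$ and has a positive derivative in each finite endpoint. Hence $\phi_\ell''<0$. The last bound follows from concavity and $\phi_1'(0)<0<\phi_L'(0)$.

(ii) We have $\gamma'(v+\cdot)=f'*\pi$, where $\pi=\sum_{\ell<L}(w_{\ell+1}-w_\ell)\delta_{b_\ell-v}$ has positive weights. The hypothesis makes this convolution even. The Fourier transform of $f'$ is even and nonzero near the origin, and that of $\pi$ is entire. So $\pi$ is symmetric.
\end{proof}

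\begin{lem}[Bounded factors and uniform convergence]\label{lem:factor}
Every $\Theta\in\tP_R$ has a representation~\eqref{eq:tucker} with $x_{k,i}\in[-1,1]^R$ and core entries bounded by $\alpha$. Moreover, $\sup_{\tP_R\times\tB}|\tL_n-\tL|=o_P(1)$.
\end{lem}
\begin{proof}
We use the maximal volume principle \citep{goreinov}. Take a basis matrix of the column space of $\Theta_{(k)}$, and multiply it by the inverse of a square row submatrix of maximal absolute determinant. By Cramer's rule the entries of the result lie in $[-1,1]$. The corresponding core is a subtensor of $\Theta$. Pad with zeros if necessary.

It follows that $\tP_R\times\tB$ has an $\varepsilon$-net of size $(C/\varepsilon)^{Cd}$ in the supremum norm. The $\phi_\ell$ are bounded and Lipschitz on $[-\alpha,\alpha]\times\tB$. By Hoeffding's inequality, the supremum exceeds $C\varepsilon$ with probability at most $2(C/\varepsilon)^{Cd}e^{-cn\varepsilon^2}$, which tends to zero.
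\end{proof}

\begin{lem}[Pairing]\label{lem:match}
Let $\xi_1,\ldots,\xi_d$ be i.i.d.\ from a compactly supported law that is invariant under a linear reflection $\xi\mapsto\bar\xi$. For each $\varepsilon>0$ and large $d$, the following holds with probability at least $1-e^{-c(\varepsilon)d}$. There are an involution $\tau$ and points $\xi_i^\circ$ in the convex hull of the support such that $\xi^\circ_{\tau i}=\bar\xi_i^\circ$ and $\avg_i|\xi_i-\xi_i^\circ|\leq\varepsilon$. Both empirical laws are within Wasserstein distance $\varepsilon$ of the given law.
\end{lem}
\begin{proof}
Partition the support into finitely many small cells and apply Hoeffding's inequality. With the stated probability, the first half of the sample and the reflection of the second half both have empirical laws within $\varepsilon/4$ of the given law. Match them optimally. Replace each point of the second half by the reflection of its partner. If $d$ is odd, let $\tau$ fix the last index and put $\xi_d^\circ=(\xi_d+\bar\xi_d)/2$.
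\end{proof}

\begin{lem}[Odd Walsh coefficients]\label{lem:walsh}
Let $\gamma$ be analytic on $\R$, with an odd part that is not a polynomial. If $|T|$ is odd, then $\gamma_T(\lambda)\neq0$ for some $\lambda$ supported on $T$.
\end{lem}
\begin{proof}
Suppose otherwise, and let $m=|T|$. Differentiating once in each $\lambda_j$, $j\in T$, gives $\E\gamma^{(m)}(\lambda\cdot z)=0$. Taking $\lambda$ with one nonzero coordinate gives $\gamma^{(m)}(t)+\gamma^{(m)}(-t)=0$. Since $m$ is odd, this says that the $m$th derivative of $\gamma(t)-\gamma(-t)$ vanishes, a contradiction.
\end{proof}

\begin{lem}[Random probe]\label{lem:probe}
Let $\|\tG\|\leq1$ and $\|\tG\|_\sigma\geq\varepsilon$. With probability at least $3^{-K}$, the inner loop of Algorithm~\ref{alg}, applied to $\tG$, gives $\langle\tG,x_1\otimes\cdots\otimes x_K\rangle\geq(\varepsilon/4)^{2^{K-1}}$.
\end{lem}
\begin{proof}
By scaling we may use Euclidean norms. Let $e_1\otimes\cdots\otimes e_K$ attain $\sigma=\|\tG\|_\sigma$, so that $\tG(\cdot,e_2,\ldots,e_K)=\sigma e_1$. Put $y=\tG_{(1)}g$ with $g$ standard Gaussian. Then $\langle e_1,y\rangle$ is centered Gaussian with variance at least $\sigma^2$, and $\E\|y\|^2\leq1$. With probability at least $0.6-0.25>1/3$, we have $|\langle e_1,y\rangle|\geq\sigma/2$ and $\|y\|\leq2$. On this event, the contraction of $\tG$ with $x_1=y/\|y\|$ has spectral norm at least $\sigma^2/4$ and norm at most one. Repeat $K-1$ times. The last step normalizes a vector and loses nothing.
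\end{proof}

\begin{lem}[Spectral norm of noise, \citealp{tomioka}]\label{lem:noise}
Let $\tZ$ be a $d_1\times\cdots\times d_q$ array with independent centered entries bounded by a constant. With probability at least $1-\exp(-c\sum_kd_k)$, its Euclidean spectral norm is at most $C(\sum_kd_k)^{1/2}$. In our normalization, a tensor on $[d]^K$ thus satisfies $\|\tZ\|_\sigma\leq Cd^{-(K-1)/2}$ and $\sigma_1^{(k)}(\tZ)\leq Cd^{-1/2}$ with high probability.
\end{lem}

\end{document}
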